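# Enumerating the graphs with a given path or subtree frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies pre-images of graph feature vectors under two requirements from chemistry: the graphs must be connected, and isomorphic graphs count as one. For Weisfeiler–Lehman subtree features, we show that a connected simple vertex-labeled graph with a given feature vector can be found, or shown not to exist, in time polynomial in the input size and the number of vertices. No bound on the degree, the depth or the alphabet is needed. If the maximum degree is bounded by a constant, all such graphs can be enumerated up to isomorphism, deterministically, with polynomial delay and polynomial space. The same holds for path frequency when the path length and the alphabet are also fixed, and for the isomers of a molecular formula over a fixed set of elements. In contrast, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(N)})$, there are a fixed degree bound and a fixed alphabet for which the pre-images cannot be counted in time polynomial in the number of vertices, even for paths of length at most two.

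**keywords:** Pre-image; Graph kernel; Enumeration; Polynomial delay; Graph isomorphism

## 1 Introduction

A graph kernel describes a chemical compound by a vector of substructure counts. Two standard choices of substructure are labeled paths and the subtree patterns of the Weisfeiler–Lehman kernel [23]. When a learned model identifies a promising vector, one has to recover the compounds behind it. A single *pre-image* is rarely enough, since compounds with equal features may differ in stability or ease of synthesis. What is wanted is the list of all connected pre-images, with no structure repeated.

Akutsu, Fukagawa, Jansson and Sadakane [1] studied the problem of finding one pre-image for path frequency. They gave a polynomial time algorithm for trees when the degree, the path length and the alphabet are bounded. They also proved strong NP-hardness for general graphs with paths of length two. Nagamochi [17] solved the case of length one. Later work turned to enumeration and treated one shape at a time: trees [10, 13], graphs with one cycle [24], and graphs with two independent cycles [25, 27]. To our knowledge, no polynomial bound on both delay and space was known for graphs of arbitrary shape, even if only a molecular formula is prescribed.

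We obtain such a bound by working with subtree features, which determine the path frequency. We first characterize the subtree feature vectors of connected simple vertex-labeled graphs and invert them in polynomial time, with the degree, the depth and the alphabet all unbounded (Theorem 1).

Our main result is that, for bounded degree, all connected pre-images can be enumerated up to isomorphism with polynomial delay and polynomial space (Theorem 2). The depth and the alphabet remain unbounded, and a fixed number of bond types is allowed. For fixed degree, path length and alphabet, we obtain the same guarantee for graphs whose path frequency lies between given bounds (Theorem 3). The exponents are large, so these are complexity results rather than practical methods.

Finally, we show that exact counting behaves differently. If the pre-images could be counted in polynomial time for every fixed degree bound and alphabet, then every language in NP could be decided in time $2^{O(N)}$ on inputs of length $N$ (Theorem 4).

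Several related problems have been studied. Bordenave and Coste [8] characterized the collections of tree neighborhoods that occur in simple graphs, without requiring connectivity. Amanatidis, Green and Mihail [2] constructed connected graphs with a given joint-degree matrix, and Čibej et al. [9] characterized forests with given neighbor degrees. The switching argument behind Theorem 1 is close in spirit to these last two works. For enumeration we need it to respect prescribed edges and to change few edges of each color.

Polynomial delay up to isomorphism is known for the class of all graphs [11] and for monotone graph classes [19], but pre-images do not form a monotone class. Canonical augmentation [16] avoids storing its output, but gives no general bound on the time spent in branches without a solution. Goldberg and Jerrum [12] sampled the isomers of a molecular formula in polynomial time. Listing by repeated sampling, however, is randomized and stores all earlier outputs.

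As for counting, Pak [18, Conjecture 1.5] conjectured that unlabeled regular graphs of fixed degree can be counted in polynomial time, and quasi-polynomial time counting has been obtained for joint-degree matrices [28]. Theorem 4 does not refute that conjecture, but it is evidence against its extension to path frequency.

## 2 Problem definitions

Graphs are finite, undirected and simple unless stated otherwise. Each vertex $v$ has a label $l(v)\in\Sigma$, and each edge $uv$ has a label $l(uv)\in\Lambda$. Edge labels model bond types, and the setting of [1] is $|\Lambda|=1$. Isomorphisms preserve all labels. We write $D$ for a bound on the maximum degree.

As in [1], a *path* of length $k$ is a walk $(v_0,\dots,v_k)$ with $v_i\ne v_{i+2}$ for all $i$. Let $occ(t,G)$ be the number of paths of $G$ with label sequence $t$. The vector $\boldsymbol f_K(G)$ lists these numbers for all lengths from $0$ to $K$. Some later papers, such as [25], count self-avoiding paths instead. The two notions agree for trees and for $K\le2$.

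The *subtree pattern* $\tau_k(v)$ is defined by

$$\tau_0(v)=l(v),\qquad \tau_{k+1}(v)=\Big(\tau_k(v),\ \{\!\{(l(uv),\tau_k(u)) : uv\in E(G)\}\!\}\Big),$$

where double braces denote a multiset. For $K\ge1$, the vector $\boldsymbol g_K(G)$ records how many vertices have each pattern of level $K$. It determines the counts at all lower levels, so it is equivalent to the feature vector of [23]. Such a vector is given by its nonzero entries. Patterns are listed level by level, with pointers to the previous level.

**Definition 1** (**GISF**: Graph Inference from Subtree Frequency) *Given $\boldsymbol u$, find a connected graph $G$ with $\boldsymbol g_K(G)=\boldsymbol u$, or report that there is none.*

**Definition 2** (**GESF**: Graph Enumeration from Subtree Frequency) *Given $\boldsymbol u$, output exactly one graph from each isomorphism class of connected graphs $G$ with $\boldsymbol g_K(G)=\boldsymbol u$.*

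**Definition 3** (**GEPF**: Graph Enumeration from Path Frequency) *Given $\boldsymbol v$ and $\boldsymbol v'$, output exactly one graph from each isomorphism class of connected graphs $G$ of maximum degree at most $D$ with $\boldsymbol v\le\boldsymbol f_K(G)\le\boldsymbol v'$.*

**Definition 4** (**#GIPF**) *Given $\boldsymbol v$, count the isomorphism classes of connected graphs $G$ of maximum degree at most $D$ with $\boldsymbol f_K(G)=\boldsymbol v$.*

Let $n$ be the number of vertices prescribed by the input, or its upper bound in the case of GEPF. "Polynomial" means polynomial in $n$ and the input size. An algorithm has *polynomial delay* if it spends polynomial time before its first output, between consecutive outputs, and after its last output.

## 3 Algorithm for inference

### 3.1 Specifications

A *specification* consists of a set $V$ of $n$ vertices, a partition of $V$ into *classes*, and a *demand* $d(v,\lambda,C)$ for each vertex $v$, edge label $\lambda$ and class $C$. The *type* of a vertex is its class together with its demands.

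A *realization* is a simple edge-labeled graph on $V$ in which each $v$ has exactly $d(v,\lambda,C)$ edges with label $\lambda$ to vertices of $C$. A *pseudo-realization* may also have loops, which count twice, and parallel edges. Edges with the same ends are parallel even if their labels differ.

**Lemma 1** *Given $\boldsymbol u$, we can in polynomial time either conclude that no graph has $\boldsymbol g_K(G)=\boldsymbol u$, or construct a specification whose realizations, up to type-preserving permutations of $V$, are exactly the isomorphism classes of such graphs.*

*Proof.* Create $n$ vertices and assign them patterns $t_K(v)$ according to $\boldsymbol u$. For $k=K,\dots,1$, let $t_{k-1}(v)$ be the first component of $t_k(v)$. Give $v$ the label $t_0(v)$. Let the classes be the sets on which $t_{K-1}$ is constant, and read the demands of $v$ from the multiset in $t_K(v)$. Reject if this multiset mentions a pattern that has no class, or has more than $n-1$ members.

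Next check, for all $v$ and $2\le k\le K$, that the multiset in $t_{k-1}(v)$ arises from that in $t_k(v)$ by replacing each pattern with its first component. This holds in every graph, so we reject if it fails.

Every graph with $\boldsymbol g_K(G)=\boldsymbol u$ is isomorphic to a realization. Conversely, a realization satisfies

$$t_k(v)=\big(t_{k-1}(v),\{\!\{(l(uv),t_{k-1}(u)):uv\in E\}\!\}\big)$$

for $k=K$. The check carries this identity from $k$ to $k-1$, down to $k=1$. Hence $\tau_k=t_k$ for all $k\le K$. In particular, isomorphisms between realizations preserve types. Finally, the type of a vertex determines its label. □

The *block* of an edge is the unordered pair of classes of its ends, which may coincide. Its *color* is its block together with its label. Let $ux$ and $wy$ be edges of one color, written so that $u$ and $w$ lie in the same class. A *switch* replaces them with edges $uy$ and $wx$ of that color. It preserves all demands.

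A *partial realization* is a simple set $F$ of labeled edges that exceeds no demand. It is *feasible* if some connected realization contains it. We test feasibility in two steps, ignoring connectivity in the first.

### 3.2 Finding a realization

The *excess* of a pseudo-realization is its number of edges minus its number of adjacent pairs of distinct vertices. Realizations are the pseudo-realizations of excess zero.

**Lemma 2** *Let $G$ be a pseudo-realization of maximum degree at most $D$ and excess $a$ that contains a partial realization $F$. Suppose that each color has either no edges outside $F$ or more than $2D^2$ of them. Then at most $a$ switches of edges outside $F$ turn $G$ into a realization.*

*Proof.* If $a>0$, some edge $e$ outside $F$ is a loop or is parallel to another edge. At most $2D$ vertices are equal or adjacent to an end of $e$, and at most $2D^2$ edges touch them. So some edge $e'$ outside $F$ has the color of $e$ and touches none of these vertices. Switch $e$ and $e'$.

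Removing $e$ destroys no adjacent pair. If $e'$ is not a loop, its removal destroys at most one pair and the new edges create two. If $e'$ is a loop, its removal destroys none and the new edges create at least one. Thus the excess decreases, and the hypothesis still holds. □

**Lemma 3** *Suppose that $|\Lambda|=1$, or that $D$ and $|\Lambda|$ are fixed. Then a realization containing a given partial realization $F$ can be found, or shown not to exist, in polynomial time.*

*Proof.* Different blocks use disjoint sets of vertex pairs, so they are independent. If $|\Lambda|=1$, each block asks for a subgraph with prescribed degrees in a complete or complete bipartite graph from which the edges of $F$ have been deleted. This reduces to perfect matching [26].

In the second case, call a color *small* if at most $2D^2$ of its edges are missing from $F$. In each block there are boundedly many ways to supply the missing edges of the small colors. If none of them keeps $F$ simple, there is no solution. Otherwise add one of them to $F$. Pair the remaining demands arbitrarily to obtain a pseudo-realization, rejecting if they cannot be paired, and apply Lemma 2. □

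### 3.3 Making a realization connected

Fix $F$, and call the edges outside $F$ *free*. In a realization containing $F$, let $m_c$ be the number of free edges of color $c$, and let $V_c$ be the set of their ends. Neither depends on the realization.

For a set $Y$ of colors, let $\kappa(Y)$ be the number of components of the graph on $V$ formed by $F$ and a clique on $V_c$ for each $c\in Y$. Deleting the free edges with colors outside $Y$ from a realization leaves at least $\kappa(Y)$ components. Hence a feasible $F$ satisfies

$$\sum_{c\notin Y}m_c\ \ge\ \kappa(Y)-1\qquad\text{for every set }Y\text{ of colors.}\tag{1}$$

**Lemma 4** *Let $G$ be a realization that contains $F$ and has $r$ components. In polynomial time we can either find a set $Y$ violating (1), or turn $G$ into a connected realization by switching free edges, with at most $r-1$ switches of each color.*

*Proof.* Let $r\ge2$. It suffices to remove one component using at most one switch of each color.

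Let $G^Y$ be the multigraph obtained from $G$ by adding a clique of auxiliary edges on $V_c$ for each $c\in Y$. Auxiliary edges are not free. Put $Y_0=\emptyset$ and

$$Y_{j+1}=Y_j\cup\{c:\text{some free edge of color }c\text{ is not a bridge of }G^{Y_j}\}.$$

Suppose first that every $G^{Y_j}$ has $r$ components, and let $Y$ be the final set of the sequence. All free edges with colors outside $Y$ are bridges of $G^Y$. Deleting them shows that $\kappa(Y)=r+\sum_{c\notin Y}m_c$, which violates (1).

Otherwise let $k=k(G)\ge1$ be least such that $G^{Y_k}$ has fewer than $r$ components. For $j<k$, the graphs $G^{Y_j}$ and $G$ have the same components. So $V_c$ meets two components of $G$ for some $c\in Y_k\setminus Y_{k-1}$. Choose a free edge $e$ of color $c$ that is not a bridge of $G^{Y_{k-1}}$, and a free edge $e'$ of color $c$ in another component. Switch them to obtain $G'$.

The new edges join different components of $G$, so $G'$ is simple. Since $e$ was not a bridge, $(G')^{Y_{k-1}}$ has $r-1$ components. If $k=1$, we are done.

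Let $k\ge2$ and $j\le k-2$. Since $c\notin Y_{j+1}$, both $e$ and $e'$ are bridges of $G^{Y_j}$, and they lie in different components. Switching two such bridges changes neither the number of components nor the set of cycles. Therefore $G'$ has $r$ components and the same sets $Y_0,\dots,Y_{k-1}$ as $G$, and so $k(G')\le k-1$. We continue with $G'$. All later switches use colors in $Y_{k-1}$, so $c$ is not used again. □

Lemmas 1, 3 and 4 give:

**Theorem 1** *A partial realization is feasible if and only if some realization contains it and (1) holds. If $|\Lambda|=1$, or if $D$ and $|\Lambda|$ are fixed, then feasibility can be tested and GISF can be solved in polynomial time. In both cases $K$ and $\Sigma$ are part of the input.*

## 4 Algorithms for enumeration

Throughout this section $D$ and $|\Lambda|$ are fixed, and isomorphisms between graphs on subsets of $V$ preserve types. We use three known results.

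- For labeled graphs of bounded degree, isomorphism tests, generators of the automorphism group and canonical forms can be computed in polynomial time [5, 15].
- For a permutation group given by generators, the orbits, a system of maximal blocks of imprimitivity on an orbit, and the kernel of the action on that system can be computed in polynomial time (see [15]).
- There is a constant $\omega=\omega(D)$ such that a primitive permutation group of degree $b$ whose composition factors have order at most $D!$ has order at most $b^\omega$ [4].

### 4.1 Reduction to one block

Order the blocks that have nonzero demands. There are at most $Dn$ of them, and we fill them one at a time.

Let $H$ be a feasible set that meets all demands of the first $i-1$ blocks and has no other edges. We regard $H$ as a graph on $V$, with automorphism group $\Gamma$. Let $\mathcal X$ be the family of edge sets $A$ in block $i$ that meet all demands of this block and for which $H\cup A$ is feasible. The family $\mathcal X$ is nonempty and invariant under $\Gamma$, and its members have a common size $m$. Membership in $\mathcal X$ can be tested by Theorem 1.

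The graphs $H\cup A$ and $H\cup A'$ are isomorphic exactly when $A$ and $A'$ lie in one orbit of $\Gamma$. Our task is therefore to enumerate the orbits of $\Gamma$ on $\mathcal X$. Section 4.2 shows that any member of $\mathcal X$ can be moved toward any other in steps of bounded size. Section 4.3 constructs a target for which progress can be measured up to isomorphism.

### 4.2 An exchange property

Restoring connectivity after inserting an edge may affect many blocks. The next lemma shows that the change within block $i$ can be kept bounded.

**Lemma 5** *There is a constant $\mu=\mu(D,|\Lambda|)$ with the following property. For all $A,B\in\mathcal X$ and $e\in B\setminus A$, some $A'\in\mathcal X$ contains $(A\cap B)\cup\{e\}$ and satisfies $|A\setminus A'|\le\mu$.*

*Proof.* Let $G$ be a connected realization containing $H\cup A$, and write $e=uv$. Since $A$ and $B$ meet the same demands, $A\setminus B$ contains edges $ux$ and $yv$ with the color of $e$. These are distinct because $e\notin A$. Switch them to $uv$ and $yx$. The result is a pseudo-realization containing $F=H\cup(A\cap B)\cup\{e\}$.

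For each color of block $i$ with at most $2D^2$ edges outside $F$, replace those edges by the edges of that color in $B\setminus F$, and add the latter to $F$. All demands are still met. Also $F\subseteq H\cup B$, so $F$ is feasible.

At most $a=2+2D^2|\Lambda|$ edges have been replaced, so the excess is at most $a$. Apply Lemma 2, keeping $F$ and all other blocks fixed. We obtain a realization that contains $F$ and lacks at most $3a$ edges of $G$. It thus has at most $3a+1$ components.

Since $F$ is feasible, Lemma 4 makes this realization connected with at most $3a$ switches of each color, while keeping $F$. Let $A'$ be block $i$ of the result. This block has at most $|\Lambda|$ colors, so we may take $\mu=3a+6a|\Lambda|$. □

### 4.3 A target with recognizable prefixes

For $R=\{e_1,\dots,e_m\}\in\mathcal X$, with its edges in a specified order, define

$$\varphi(A)=\max\{j:\ \gamma\{e_1,\dots,e_j\}\subseteq A\text{ for some }\gamma\in\Gamma\}.$$

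For arbitrary $R$, evaluating $\varphi$ is a subgraph isomorphism problem. We choose $R$ and its order so that the component under construction always has only polynomially many copies in any member of $\mathcal X$. This is reminiscent of Schmalz's subgroup ladders [22]. The use of a group-dependent order in the next lemma comes from Babai and Luks [5].

**Lemma 6** *Let $P$ be a connected rooted graph of maximum degree at most $D$. Let $\Omega$ be a nonempty set of vertices, or of labeled vertex pairs, that is invariant under $\mathrm{Aut}(P)$. In polynomial time we can order $\Omega$ so that every initial segment has at most $|\Omega|^\omega$ images under $\mathrm{Aut}(P)$.*

*Proof.* The pointwise stabilizers of the balls around the root form a normal series of $\mathrm{Aut}(P)$ whose quotients embed in products of copies of $S_D$. So all composition factors have order at most $D!$. This property passes to subgroups and quotients. We prove the statement for every group with this property, by induction on $|\Omega|$. The case $|\Omega|=1$ is trivial.

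If the action is intransitive, order each orbit and concatenate. An initial segment is then an invariant set together with an initial segment of one orbit.

If the action is transitive, partition $\Omega$ into maximal blocks of imprimitivity $\Omega_1,\dots,\Omega_b$ with $b\ge2$, allowing singletons. The action on these parts is primitive, so its kernel has index at most $b^\omega$. Order each part recursively for the kernel and concatenate. An initial segment has at most $(|\Omega|/b)^\omega$ images under the kernel, and hence at most $|\Omega|^\omega$ under the whole group.

The recursion has $O(|\Omega|)$ calls. □

We build $R$ by adding edges of block $i$ to an initially empty set $F$, always keeping $H\cup F$ feasible. A vertex is *filled* if $F$ meets all its demands in block $i$.

While there is an unfilled vertex $\rho$, we run a *stage* with root $\rho$. During the stage, $P$ denotes the current component of $H\cup F$ containing $\rho$, rooted at $\rho$, and $W$ denotes its vertex set. We use the following operation.

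> **Close.** Order all possible labeled edges of block $i$ with both ends in $W$, using Lemma 6 for the current $P$. Scan them in this order, adding each to $F$ if $H\cup F$ remains feasible.

A stage begins with Close. It then repeats the following *round* until all vertices of $W$ are filled.

1. Let $P^*=P$ and $W^*=W$. Order $W^*$ using Lemma 6 for $P^*$.
2. For each $u\in W^*$ in this order, add edges at $u$ one at a time, preserving feasibility, until $u$ is filled. Then perform Close before going to the next vertex.

Feasibility guarantees that $u$ can be filled. Each round adds an edge, so the construction takes polynomial time by Theorem 1. Let $R\in\mathcal X$ be the final set $F$, ordered by time of insertion.

Fix $A\in\mathcal X$ and a moment of the construction. A *copy* of $P$ is a rooted graph $\gamma P$, where $\gamma\in\Gamma$ and $\gamma F\subseteq A$.

**Lemma 7** *At every moment, $P$ has at most $n^{1+\omega}(Dn)^D(|\Lambda|n^2)^\omega$ copies.*

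*Proof.* Suppose that $\gamma F\subseteq A$, and put $A^*=\gamma^{-1}A$. Then $F\subseteq A^*\in\mathcal X$. The same $\gamma$ also gives a copy at every earlier moment. We use the following observation.

$(*)$ Every edge of $A^*$ that has been scanned by Close belongs to $F$.

Indeed, when the edge was scanned, $A^*$ witnessed that adding it was feasible.

By $(*)$, just after a Close the graph $P$ is the subgraph of $H\cup A^*$ induced by $W$. At such a moment, $\gamma P$ is determined by $\gamma\rho$ and $\gamma W$. After the first Close of a stage, $\gamma W$ is the vertex set of the component of $H$ containing $\gamma\rho$.

Now suppose that a round has just finished processing an initial segment $T$ of $W^*$. The set $W$ grows only when a vertex is being filled, and it grows by whole components of $H$, since the components completed in earlier stages accept no further edges. The vertices of $T$ are filled, so they have the same edges in $F$ and in $A^*$. Hence $W$ consists of $W^*$ and the components of $H$ that contain an $A^*$-neighbor of $T$. It follows that $\gamma W$ is determined by $\gamma W^*$ and $\gamma T$.

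Taking $T=W^*$ and using induction on the rounds, we see that $\gamma P^*$ is determined by $\gamma\rho$. So there are at most $n$ copies at the start of each round. Two permutations that give the same copy of $P^*$ differ on $W^*$ by an automorphism of $P^*$. By Lemma 6, each copy of $P^*$ therefore allows at most $n^\omega$ sets $\gamma T$. Thus there are at most $n^{1+\omega}$ copies just before or just after a vertex $u$ is processed.

When one edge is added, the new copy is determined by the old copy and the image of that edge in $A$. Filling $u$ adds at most $D$ edges. So there are at most $n^{1+\omega}(Dn)^D$ copies at the start of any Close, including the first of a stage.

Finally, suppose that a Close began with the graph $P_0$ and has scanned an initial segment $T$. By $(*)$, we have $P=P_0\cup(T\cap A^*)$. Hence $\gamma P$ is determined by $\gamma P_0$ and $\gamma T$. For each copy of $P_0$, Lemma 6 leaves at most $(|\Lambda|n^2)^\omega$ choices for $\gamma T$. □

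**Lemma 8** *For this $R$, the value $\varphi(A)$ can be computed in polynomial time for every $A\in\mathcal X$.*

*Proof.* We first show how to recognize a copy. Let $Q_1,\dots,Q_t$ be the components completed in earlier stages. We claim that a rooted subgraph $\tilde P$ of $H\cup A$ is a copy of $P$ if and only if

- $\tilde P$ is isomorphic to $P$ as a rooted graph, and
- $H\cup A$ has $t$ distinct components, disjoint from $\tilde P$, that are isomorphic to $Q_1,\dots,Q_t$ respectively.

The conditions are necessary because all vertices of each $Q_j$ are filled, so its image is a whole component of $H\cup A$.

Conversely, combine the isomorphisms into one partial map on $V$. The type of a vertex determines its degree in $H$. Hence this map sends a union of components of $H$ isomorphically onto a union of components of $H$. The remaining components can be matched by isomorphism class. This extends the map to some $\gamma\in\Gamma$ with $\gamma F\subseteq A$ and $\gamma P=\tilde P$, and proves the claim. Both conditions can be checked with canonical forms.

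Now replay the construction of $R$, keeping the list of all copies of $P$. At the start of a stage, the candidates are the rooted components of $H$. After an insertion, each candidate consists of an old copy, one edge of $A$, and the components of $H$ containing the ends of that edge. Test the candidates and remove repetitions. By Lemma 7, all lists have polynomial size. The value $\varphi(A)$ is the largest $|F|$ for which the list is nonempty. □

### 4.4 Enumeration from subtree frequency

We now apply the reverse search method of Avis and Fukuda [3] to the orbits.

**Lemma 9** *One representative of each orbit of $\Gamma$ on $\mathcal X$ can be output with polynomial delay and polynomial space.*

*Proof.* Name the orbit of $A$ by the canonical form of $H\cup A$. Call two orbits *adjacent* if they have members $A,A'$ with $|A\setminus A'|\le\mu$. This relation is symmetric. From any member of an orbit, we find representatives of all adjacent orbits in polynomial time by trying every replacement of at most $\mu$ edges.

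The function $\varphi$ is constant on orbits, and it equals $m$ only on the orbit of $R$. Suppose that $\varphi(A)=j<m$, as witnessed by $\gamma$. Then $\gamma e_{j+1}\notin A$. Lemma 5, with $B=\gamma R$ and $e=\gamma e_{j+1}$, gives an adjacent orbit with a larger value of $\varphi$. Among all adjacent orbits with a larger value, let the one with the least name be the *parent*.

The parent depends only on the orbit and is computable in polynomial time by Lemma 8. This defines a tree on the orbits, rooted at the orbit of $R$, of height at most $m$. To find the children of an orbit, list its adjacent orbits without repetition and compute their parents. A depth-first traversal spends polynomial time at each node. Since the height is at most $m$, its delay and space are polynomial. □

The full algorithm applies Lemma 1 and tests whether the empty set is feasible. If so, it starts from $H=\emptyset$. For every $A$ produced by Lemma 9, it recurses on $H\cup A$ and the next block. When all blocks are filled, it outputs the graph.

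By induction on $i$, each isomorphism class of feasible fillings of the first $i$ blocks is visited exactly once. Indeed, its restriction to the first $i-1$ blocks is isomorphic to exactly one visited $H$, and the class corresponds to exactly one orbit for that $H$. Every call leads to an output, because its $H$ is feasible. The recursion has depth at most $Dn$, so only $O(n)$ requests to the generators of Lemma 9 separate consecutive outputs, and only $O(n)$ generators are active at a time. We have proved:

**Theorem 2** *If $D$ and $|\Lambda|$ are fixed, GESF is solved deterministically with polynomial delay and polynomial space. The level $K$ and the alphabet $\Sigma$ are part of the input.*

### 4.5 Enumeration from path frequency

The next lemma is a form of the known relation between subtree patterns and universal covers [14].

**Lemma 10** *The vector $\boldsymbol g_K(G)$ determines $\boldsymbol f_K(G)$.*

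*Proof.* Let $U_k(v)$ be the labeled rooted tree of paths of length at most $k$ starting at $v$. Let $U_k(v\setminus u)$ be this tree without the branch through the neighbor $u$. We claim that $\tau_k(v)$ determines $U_k(v)$, and that $\tau_k(v)$, $\tau_k(u)$ and $l(uv)$ determine $U_k(v\setminus u)$.

This is clear for $k=0$. For $k\ge1$, the branch through $u$ is an edge labeled $l(uv)$ followed by $U_{k-1}(u\setminus v)$. By induction it is determined by $l(uv)$, $\tau_{k-1}(u)$ and $\tau_{k-1}(v)$. Both claims follow. The trees $U_K(v)$ together determine $\boldsymbol f_K(G)$. □

Fix $D$, $K$, $\Sigma$ and $\Lambda$, and use patterns of level $\max(K,1)$. There are only constantly many such patterns, so there are polynomially many vectors $\boldsymbol u$ with at most $n$ vertices. For each of them, find a connected pre-image by Theorem 1, if there is one, and compute its path frequency. If this lies between $\boldsymbol v$ and $\boldsymbol v'$, enumerate the pre-images of $\boldsymbol u$ by Theorem 2. By Lemma 10 we obtain exactly the required graphs, and different vectors $\boldsymbol u$ give non-isomorphic graphs. Hence:

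**Theorem 3** *If $D$, $K$, $\Sigma$ and $\Lambda$ are fixed, GEPF is solved deterministically with polynomial delay and polynomial space.*

The theorem also holds if tottering paths (those with $v_i=v_{i+2}$ for some $i$) are counted, since $\tau_K(v)$ determines the labeled walks of length at most $K$ from $v$.

We may also select the vectors $\boldsymbol u$ by a different test. Take bond orders as edge labels, and keep the vectors of level 1 that have prescribed atom counts and in which the bond orders at each atom add up to its valence. This gives:

**Corollary 1** *For a fixed set of elements with fixed valences, the connected loopless multigraphs with a given molecular formula can be enumerated up to isomorphism with polynomial delay and polynomial space.*

## 5 Hardness of counting

In this section $K=2$ and $|\Lambda|=1$. With $D$ and $\Sigma$ fixed, a realizable vector carries only $O(\log n)$ bits, so our reduction maps a word of length $N$ to instances with $2^{O(N)}$ vertices. We hide a computation in the cycle lengths of the permutations in Burnside's lemma, and cancel all other terms.

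Call a power series in a fixed number of variables *easy* if its coefficients of total degree at most $n$ can be computed in time polynomial in $n$, using calls to #GIPF for some fixed $D$ and $\Sigma$ on instances with polynomially many vertices.

### 5.1 Counting assemblies

Fix a finite set of *sorts*, and two labels $s^+,s^-$ for each sort $s$. A *fragment* $a$ is a rooted tree of the following form. The root is labeled $a$. Its children, called *ports*, have distinct labels $(a,j)$. Port $(a,j)$ has $d_{a,j}\ge1$ children, called *leaves*, with a common label $\alpha_{a,j}$ of the form $s^\pm$.

For a fixed finite set of fragments, an *assembly* is a disjoint union of copies of fragments together with a perfect matching of the leaves, in which each edge joins $s^+$ to $s^-$ for some $s$. Its *census* $\boldsymbol k$ lists the number of copies of each fragment. Let $\mathcal A(\boldsymbol x)$ be the generating function, by census, of the isomorphism classes of assemblies, connected or not.

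**Lemma 11** *The series $\mathcal A(\boldsymbol x)$ is easy.*

*Proof.* An assembly with census $\boldsymbol k$ exists exactly when $s^+$ and $s^-$ occur equally often for every $s$. All such assemblies have the same vector $\boldsymbol f_2$, because a path of length two that uses a matching edge consists of a port, one of its leaves, and a leaf with the opposite label.

Conversely, let $G$ have this vector. For a label $b$ and a set $S$ of labels, let $\delta(v)$ count the neighbors of $v$ with labels in $S$. Summing over the $occ(b,G)$ vertices labeled $b$ gives

$$\sum_v\delta(v)=\sum_{t\in S}occ(bt,G),\qquad \sum_v\delta(v)(\delta(v)-1)=\sum_{t,t'\in S}occ(tbt',G).$$

So $\boldsymbol f_2$ determines the mean and variance of $\delta$ on these vertices. If $\delta$ is constant on them in an assembly, it has the same constant value in $G$. Thus every root and every port of $G$ has the correct number of neighbors of each label. Every leaf has one port neighbor, one neighbor with the opposite label, and no others. Hence $G$ is an assembly with census $\boldsymbol k$.

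One call to #GIPF therefore gives the number $C(\boldsymbol k)$ of connected assemblies, and

$$\mathcal A(\boldsymbol x)=\prod_{\boldsymbol k\ne\boldsymbol0}(1-\boldsymbol x^{\boldsymbol k})^{-C(\boldsymbol k)}.$$

Up to degree $n$, this product involves polynomially many integers of polynomial length. □

For each leaf label $\alpha$, take variables $p_{\alpha,1},p_{\alpha,2},\dots$, and let $h_d[\alpha]$ be the cycle index of $S_d$ in these variables. Put $Z_a=\prod_jh_{d_{a,j}}[\alpha_{a,j}]$. Let $\psi_\ell$ be the substitution $p_{\alpha,i}\mapsto p_{\alpha,i\ell}$. Define a linear functional by

$$\Big\langle\prod_{s,\ell}p_{s^+,\ell}^{\,i_{s,\ell}}\,p_{s^-,\ell}^{\,j_{s,\ell}}\Big\rangle=\begin{cases}\prod_{s,\ell}i_{s,\ell}!\,\ell^{\,i_{s,\ell}},&\text{if }i_{s,\ell}=j_{s,\ell}\text{ for all }s,\ell,\\0,&\text{otherwise.}\end{cases}$$

The superposition formula of Redfield and Read [20, 21] takes the form

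$$\mathcal A(\boldsymbol x)=\Big\langle\exp\Big(\sum_a\sum_{\ell\ge1}\frac{x_a^\ell}{\ell}\,\psi_\ell(Z_a)\Big)\Big\rangle.\tag{2}$$

Indeed, the coefficient of $\boldsymbol x^{\boldsymbol k}$ in the exponential is the cycle index, on the leaves, of the automorphism group of the forest with census $\boldsymbol k$. The functional counts the matchings fixed by a permutation of a given cycle type. So (2) is Burnside's lemma.

The next lemma replaces the cycle indices by arbitrary monomials. It obtains negative signs by a reciprocity argument.

**Lemma 12** *For any fixed finite family of monomials $M_t$ in the variables $p_{\alpha,i}$, the following series is easy:*

$$\mathcal B(\boldsymbol z)=\Big\langle\exp\Big(\sum_t\sum_{\ell\ge1}\frac{z_t^\ell}{\ell}\,\psi_\ell(M_t)\Big)\Big\rangle.$$

*Proof.* By Newton's identities, each $p_{\alpha,i}$ is a polynomial with integer coefficients in the $h_d[\alpha]$. Hence we can write $M_t=\sum_a\pm Z_a$, using a separate fragment for each term and repeating terms as needed. Give these fragments the variable $z_t$, and write $t(a)=t$.

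Introduce a new sort $o$. To each fragment with a negative sign, add a port with one leaf $o^+$. Also add two new fragments, both with variable $y$: a *link* with two leaves $o^-$ and $o^+$, and a *cap* with one leaf $o^-$.

In an assembly, each negative fragment now carries a tail consisting of zero or more links followed by a cap. The remaining links form separate rings, with one isomorphism class of each positive length. Multiplying the series of Lemma 11 by $\prod_{\ell\ge1}(1-y^\ell)$ removes the rings. Treat each tail length as a separate kind of the original fragment. Then (2) shows that the resulting easy series is

$$\Big\langle\exp\Big(\sum_a\sum_{\ell\ge1}\frac{z_{t(a)}^\ell}{\ell}\,\varepsilon_a(y^\ell)\,\psi_\ell(Z_a)\Big)\Big\rangle,$$

where $\varepsilon_a(y)=1$ for positive fragments and $\varepsilon_a(y)=y/(1-y)$ for negative ones.

Let $r(y)$ be the coefficient of a monomial $\boldsymbol z^{\boldsymbol k}$ of degree at most $n$. It is a polynomial of degree at most $n$ in the quantities $y^\ell/(1-y^\ell)$ with $\ell\le n$. Put $Q(y)=\prod_{\ell\le n}(1-y^\ell)^n$. Then $r(y)Q(y)$ is a polynomial of degree at most $\deg Q\le n^3$. We can compute it from the first $n^3+1$ coefficients of $r$, and so we can compute $\lim_{y\to\infty}r(y)$.

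In this limit every $y^\ell/(1-y^\ell)$ becomes $-1$. The limit is therefore the coefficient of $\boldsymbol z^{\boldsymbol k}$ in $\mathcal B$. □

### 5.2 Encoding a computation

A *tile* in dimension $d$ has a lower and an upper face in each direction. Each face is either colored or blank. A *tiling* of a box assigns a tile to each cell so that touching faces have the same color and all outer faces are blank. The next lemma is a version of Borchert's description of NP by higher-dimensional colorings [7].

**Lemma 13** *For every language $L\subseteq\{0,1\}^*$ in NP there are a dimension $d$ and a finite set of tiles, some of them marked, with the following properties.*

1. *If an upper and a lower face in direction $i$ have the same color, their tiles have the same blank faces in all other directions.*
2. *Marked tiles have blank lower faces in directions $2,\dots,d$.*
3. *For $N\ge2$, a word $w_0\cdots w_{N-1}$ is in $L$ if and only if $\{0,\dots,N-1\}^d$ has a tiling whose marked tiles occupy exactly the cells $(j,0,\dots,0)$ with $w_j=1$.*

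*Proof.* Take a nondeterministic one-tape machine for $L$ that uses fewer than $N^b$ steps for $N\ge2$. By the standard tiling simulation of machines (see [6]), its accepting computations are $N^b\times N^b$ tables over a finite alphabet, subject to conditions on adjacent entries and on the borders. The first row holds the input followed by blanks.

Index both columns and rows by $\{0,\dots,N-1\}^b$ in snake order, starting from zero. In this order, coordinate $i$ moves up if the sum of the later coordinates is even, and down otherwise. The successor of a point is obtained by moving the first coordinate that can move. The order visits every point and begins with the $N$ points of the first axis. The table now occupies a cube of dimension $d=2b$, with the input on the first axis.

Let the *content* of a cell consist of its table entry and, for each coordinate, its parity and whether it equals $0$ or $N-1$. These data determine the directions of the two successors. They also identify the borders of the table and the input cells. Hence all conditions on the table, and the correctness of the parities, concern one cell or two adjacent cells. We also require cells adjacent in direction $i$ to have equal boundary flags in all other directions.

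A tile consists of a content and its faces. A face is blank if the flags place it on the boundary. Otherwise its color is an allowed ordered pair of contents, with the tile's own content in the appropriate position. Mark the tiles whose flags place them on the first axis and whose input bit is 1. The three properties follow. □

Let $q_1=2,q_2,\dots,q_d$ be the first $d$ primes, and identify a cell $\xi\in\mathbb N^d$ with the integer $\prod_iq_i^{\xi_i}$. Take one sort $(i,c)$ for each direction $i$ and face color $c$. For a tile $t$, let $M_t$ be the product of

- $p_{(i,c)^-,\,1}$ for each lower face of direction $i$ and color $c$, and
- $p_{(i,c)^+,\,q_i}$ for each upper face of direction $i$ and color $c$.

Expand the exponential in $\mathcal B$. Each term places a finite multiset of tiles at positive integers $\ell$. The exponent $k_t$ of $z_t$ is the sum of the positions of the tiles $t$, and we call it their *weight*.

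Call a placement *balanced* if, for all $i$, $c$ and $\ell$, the number of lower faces of sort $(i,c)$ at $\ell$ equals the number of upper faces of that sort at $\ell/q_i$. The latter number is zero if $q_i\nmid\ell$. A balanced placement contributes a positive amount to $\mathcal B$, and any other placement contributes zero.

**Lemma 14** *A word $w_0\cdots w_{N-1}$ with $N\ge2$ is in $L$ if and only if there is a balanced placement in which*

- *the tiles with all lower faces blank have total weight $1$,*
- *the tiles with all upper faces blank have total weight $\prod_iq_i^{N-1}$, and*
- *the marked tiles have total weight $\sum_jw_j2^j$.*

*In such a placement, the total weight of all tiles is less than $\prod_iq_i^N$.*

*Proof.* A tiling from Lemma 13 is such a placement. Conversely, consider a placement with these properties.

Exactly one tile has all lower faces blank, and it is at position 1. Any other tile, at position $\ell$, has a colored lower face in some direction $i$, so there is a tile at $\ell/q_i$. Thus every occupied position is a cell of $\mathbb N^d$.

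We show by induction on $\sum_i\xi_i$ that cell $\xi$ holds at most one tile, whose lower face in direction $i$ is blank exactly when $\xi_i=0$. At the origin, balance forbids colored lower faces, so the claim holds. A tile at $\xi\ne0$ has a colored lower face in some direction $i$. Then $\xi_i>0$, and this face matches the tile in the preceding cell in that direction. Property 1 and induction give the claim about its other lower faces. Now fix $i$ with $\xi_i>0$. Every tile at $\xi$ has a colored lower face in direction $i$, so balance allows at most one such tile.

It follows that the occupied set is closed under decreasing coordinates and that touching faces match. Moreover, an upper face is colored exactly when the next cell in its direction is occupied. By property 1, whether the upper face in direction $i$ is blank depends only on $\xi_i$. So the placement is a tiling of a box.

If the box has sides $N_1,\dots,N_d$, the only tile with all upper faces blank has weight $\prod_iq_i^{N_i-1}$. Unique factorization gives $N_i=N$ for all $i$. By property 2, the marked tiles lie at distinct powers of two, so they spell $w$. Hence $w\in L$. The total weight is $\prod_i(q_i^N-1)/(q_i-1)<\prod_iq_i^N$. □

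To decide whether $w\in L$, put $n=\prod_iq_i^N=2^{O(N)}$ and compute $\mathcal B$ up to degree $n$ by Lemma 12. Accept if some monomial satisfying the three weight conditions has a positive coefficient. If #GIPF takes polynomial time, this takes time $2^{O(N)}$. We obtain:

**Theorem 4** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(N)})$, there are fixed $D$ and $\Sigma$ for which #GIPF with $K=2$ and $|\Lambda|=1$ cannot be solved in time polynomial in $n$.*

## 6 Conclusion

The results on connected pre-images can be summarized as follows.

- GISF is solvable in polynomial time for vertex-labeled graphs, with $D$, $K$ and $|\Sigma|$ unbounded.
- GESF is solvable with polynomial delay and polynomial space if $D$ and $|\Lambda|$ are fixed.
- GEPF is solvable with polynomial delay and polynomial space if $D$, $K$, $\Sigma$ and $\Lambda$ are fixed.
- #GIPF has no polynomial time algorithm for $K=2$ and some fixed $D$ and $\Sigma$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(N)})$.

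Two theoretical questions remain. One is whether GESF admits polynomial delay without a degree bound. The other is whether the hardness of counting already holds for the chemical case $D=4$, since the degree in our reduction depends on the language $L$.

From a practical viewpoint, the test of Theorem 1 for vertex-labeled graphs needs only matchings and bridge computations. It could serve as an exact pruning rule in structure generators once the vertex patterns are fixed. The enumeration algorithm, by contrast, examines $n^{O(\mu)}$ neighbors of each orbit, and a much smaller neighborhood would be needed to make it useful in practice.
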